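\documentclass[aps,prx,onecolumn,longbibliography]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{Universal Envelope Dynamics and Chaos in Mean-Field Feedback Ising Neural Networks on Heterogeneous Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a feedback Ising network all synapses are equal, excitatory and reciprocal, and a single homeostatic field acts on every neuron. We prove that wiring alone can give such a network, approximately, any finite-dimensional dynamics. For every temperature, every positive feedback strength and every smooth vector field pointing into a compact domain, we construct a degree-correlated network whose heterogeneous mean-field equations reproduce that field on a locally attracting manifold. There the population firing rate oscillates with small amplitude, while its envelope and the contrasts between modules follow the given field on a slow time scale, to any prescribed $C^r$ accuracy. Suitable networks thus have bursts of any periodic profile, any number of coexisting rhythms, or attractors with any number of positive Lyapunov exponents. On quenched random graphs of large but fixed mean degree, the spin dynamics tracks this behavior, window by window, for a time exponential in the system size. The mechanism is the kinematic wave, which lets reciprocal links between hubs act as directed synapses. The oscillation cannot be dispensed with, since no fixed point of any network has two oscillatory modes. Finally, without degree correlations, three suitably chosen degrees already produce Shilnikov horseshoes at a suitable feedback strength.
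\end{abstract}
\maketitle

\section{Introduction}

Neural populations rarely oscillate with a constant amplitude. Their rhythms wax and wane, gather into bursts and alternate irregularly between spatial patterns~\cite{Buzsaki}. Such behavior may come from the cells, from the synapses or from the wiring, and these sources are hard to separate in a realistic model. To learn what wiring can do by itself, one needs a model in which everything else is as plain as possible.

The feedback Ising model is of this kind. Its neurons are identical binary spins, its synapses are identical ferromagnetic bonds, and it is kept out of equilibrium by one field that integrates the population activity~\cite{DeMartino,Sinelshchikov}. It has been fitted to recordings of the resting human brain~\cite{Lombardi}. On a complete graph its dynamics is planar. Poggialini, Topal, Lombardi and De Martino~\cite{Source} recently placed it on heterogeneous random graphs and asked to what extent structure constrains collective behavior. Besides the limit cycle they found \emph{kinematic waves}, in which nodes respond in order of degree, and \emph{phase-separated} fixed points. They singled out bursting, Shilnikov mechanisms and chaos as lying beyond this picture, and proposed richer local dynamics as a way to reach them. Chaos had indeed been observed numerically in a three-state Potts model with one feedback field per color~\cite{Sinelshchikov}, and in excitatory spiking networks with plastic synapses~\cite{Pittorino}. To our knowledge, only fixed points and limit cycles have been reported for the Ising model with this feedback.

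There are good reasons to expect little more. Universality theorems are known for competing species~\cite{Smale} and for recurrent neural networks~\cite{Funahashi}. The closest to our setting is that of Vakulenko, Morozov and Radulescu~\cite{Vakulenko}, for networks of hubs and satellites. However, these constructions use asymmetric interactions, and the neural ones also use weights of both signs. Symmetric networks have a Lyapunov function~\cite{CohenGrossberg,Hopfield}, and irreducible excitatory ones converge from almost every initial state~\cite{Hirsch}. The feedback Ising network is both symmetric and excitatory, apart from one scalar variable with a fixed linear law.

Here we show that this one variable is enough. In the heterogeneous mean-field theory with degree correlations, \emph{every smooth dynamical system on a trapping domain is approximated by the slow envelope dynamics of a small collective oscillation in some network} (Theorem~\ref{thm:main}). The temperature and the feedback strength are arbitrary, and only the network depends on the target. The stochastic spin system tracks this dynamics on sparse random graphs of large fixed mean degree (Theorem~\ref{thm:spins}). We also prove that the three equations of Ref.~\cite{Source} for uncorrelated graphs have chaotic orbits for suitable parameters (Theorem~\ref{thm:chaos}).

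Several ingredients are borrowed. Prescribing a vector field on an invariant manifold near a degenerate equilibrium is the realization method of Refs.~\cite{Polacik,Vakulenko}. Approximation by sigmoidal ridge functions is classical~\cite{Pinkus}. That phase-shifted modulations can make a reciprocal device directional is known from the parametron~\cite{Goto} and from photonics~\cite{Sounas}. What we add is that the network's own kinematic wave supplies these modulations, and that the effective forces so obtained are dense among all vector fields despite the positivity and symmetry of the couplings.

Section~II states the main theorem, builds the network and derives the consequences. It then turns to the limits of universality and to uncorrelated graphs. Section~III discusses the scope of the results. The Appendices contain an approximation lemma and the passage from spins to mean-field equations.

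\section{Results}

Let $G$ be the adjacency matrix of an undirected simple graph on $N$ nodes. The spin $s_i=\pm1$ flips at rate
\begin{equation}
\frac12\Big[1-s_i\tanh\Big(\beta J\sum_jG_{ij}s_j+\beta h\Big)\Big],
\qquad\text{while}\qquad
\dot h=-c\,m,\quad m=\frac1N\sum_is_i .
\label{eq:spins}
\end{equation}
Here $\beta,J,c>0$, and $m$ is the centered population firing rate. We write $H=\beta h$ and $\gamma=\beta c$.

\subsection{Curie--Weiss equations and the universality theorem}

\subsubsection{Networks with degree correlations}

Divide the nodes into finitely many classes $a$, of relative sizes $p_a>0$. Let a node of class $a$ have on average $k_{ab}$ neighbors in class $b$, and put $W_{ab}=\beta Jk_{ab}$. Counting the edges between two classes from both ends gives
\begin{equation}
W_{ab}\ge0,\qquad p_aW_{ab}=p_bW_{ba}.
\label{eq:balance}
\end{equation}
We call such a pair $(p,W)$ a \emph{network}, and $w_a=\sum_bW_{ab}$ the (rescaled) degree of class $a$. The heterogeneous mean-field equations are
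\begin{equation}
\dot m_a=-m_a+\tanh\Big(\sum_bW_{ab}m_b+H\Big),\qquad
\dot H=-\gamma m,\qquad m=\sum_ap_am_a .
\label{eq:mf}
\end{equation}
When the degrees are distinct, $W_{ab}=\beta Jk_aP(k_b|k_a)$, so a network is just a degree distribution together with its degree correlations~\cite{Boguna}.

Uncorrelated graphs have $W_{ab}=w_ap_bw_b/\bar w$, where $\bar w=\sum_ap_aw_a$. The firing rate per synapse, $u=\sum_ap_aw_am_a/\bar w$, then closes the system, and one recovers the equations of Ref.~\cite{Source}:
\begin{equation}
\dot m=-m+\sum_ap_a\tanh(w_au+H),\qquad
\dot u=-u+\sum_a\frac{p_aw_a}{\bar w}\tanh(w_au+H),\qquad
\dot H=-\gamma m .
\label{eq:unc}
\end{equation}
Write the second moment of the degrees as $(1+\nu)\bar w$. The linearization of Eq.~\eqref{eq:unc} at the origin is
\begin{equation}
\dot m=-m+\bar wu+H,\qquad \dot u=\nu u+H,\qquad \dot H=-\gamma m,
\label{eq:lin}
\end{equation}
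with characteristic polynomial
\begin{equation}
\lambda^3+(1-\nu)\lambda^2+(\gamma-\nu)\lambda+\gamma(\bar w-\nu).
\label{eq:poly}
\end{equation}

\subsubsection{Statement}

Let $\T=\R/2\pi\mathbb Z$. The target system has variables $\zeta=(A,\xi)\in(0,\infty)\times\R^n$, and its first coordinate will be the envelope of the firing rate.

\begin{theorem}\label{thm:main}
Let $\gamma>0$, $n\ge0$ and $r\ge1$, and put $\omega=[\gamma-\frac12\min(1,\gamma)]^{1/2}$. Let $F$ be a smooth vector field on $(0,\infty)\times\R^n$ that points strictly inward along the boundary of a compact smooth domain $\Omega$. For every $\eta>0$ there are a network $(p,W)$, numbers $\epsilon,\delta\in(0,\eta)$, and a $C^{r+1}$ submanifold $\M$ of the phase space of Eq.~\eqref{eq:mf}, with coordinates $(\varphi,\zeta)\in\T\times\Omega$, such that the following hold.
\begin{enumerate}
\item[(i)] $\M$ is forward invariant. All orbits starting in some neighborhood of $\M$ converge, uniformly and exponentially fast, to forward orbits on $\M$.
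\item[(ii)] The flow on $\M$ is
\begin{equation}
\boxed{\ \dot\varphi=\omega+R_0(\varphi,\zeta),\qquad
\dot\zeta=\epsilon\,\big[F(\zeta)+R(\varphi,\zeta)\big],\qquad
\|R_0\|_{C^r},\ \|R\|_{C^r}<\eta .\ }
\label{eq:main}
\end{equation}
\item[(iii)] On $\M$ the firing rate satisfies $|m/\delta-A\cos\varphi|<\eta$, and each $\xi_l$ is within $\eta$ of a fixed linear combination of the class magnetizations.
\end{enumerate}
These properties survive all sufficiently small changes of the network and of $\gamma$. In particular the degrees can be taken distinct.
\end{theorem}

The conditions on $\Omega$ cost little. A smooth vector field on a compact set can be extended so that it points into a large ball, and the ball can be translated into $\{A>0\}$.

The network has three parts. A \emph{bulk}, containing almost all nodes, carries the oscillation and stores $\xi$. Rare \emph{hubs} read the bulk and push it slowly. Two small, oppositely magnetized \emph{anchors} set the thresholds of the hubs. The next three subsections construct these parts and prove the theorem.

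\subsection{The kinematic wave as a clock}

\subsubsection{A modular bulk at its Hopf point}

Set
\[
\nu=\tfrac12\min(1,\gamma),\qquad \bar w=\nu+(1-\nu)\,\omega^2/\gamma\in(\nu,1).
\]
The polynomial \eqref{eq:poly} then equals $(\lambda+1-\nu)(\lambda^2+\omega^2)$. Take the two-point degree distribution with lower value $\nu$, mean $\bar w$ and second moment $(1+\nu)\bar w$. It exists because $\nu<\bar w<1+\nu$. Its upper value $w_+$ and the weight $P$ of that value satisfy
\begin{equation}
Pw_+^2/\bar w=1+\nu-(1-P)\nu^2/\bar w>1 .
\label{eq:pos}
\end{equation}
Split the high-degree class into $n+1$ modules of equal size. This gives $n+2$ bulk classes, with sizes $p_i$ and degree vector $w$.

On $\R^{n+2}$ we use the product $x\cdot x'=\sum_ip_ix_ix_i'$, extended bilinearly to complex vectors. Gradients and self-adjointness refer to this product, so the symmetry in Eq.~\eqref{eq:balance} is self-adjointness. The space $E=\{\one,w\}^\perp$ consists of the vectors that are supported on the modules and sum to zero. Choose an orthonormal basis $e_1,\dots,e_n$ of $E$ and define
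\[
m(x)=\one\cdot x,\qquad u(x)=w\cdot x/\bar w,\qquad \xi_l(x)=e_l\cdot x,\qquad
W^0x=u(x)\,w+\sum_l\xi_l(x)\,e_l .
\]
The matrix $W^0$ is self-adjoint. Its entry between two different modules is $(Pw_+^2/\bar w-1)/(n+1)$, which is positive by Eq.~\eqref{eq:pos}. Its other entries are plainly positive too.

The linearized bulk, subject to an additional force $\epsilon f$, obeys
\begin{equation}
\dot x=(W^0-1)x+\tilde H\one+\epsilon f,\qquad \dot{\tilde H}=-\gamma\,m(x).
\label{eq:bulk}
\end{equation}
For $\epsilon=0$ this is Eq.~\eqref{eq:lin} together with $\dot\xi=0$. It is diagonalizable, with simple eigenvalues $\pm i\omega$ and $-(1-\nu)$, and with the eigenvalue $0$ on $E$. Thus $\xi$ measures a phase separation between modules that neither grows nor decays, and that the feedback does not see.

\subsubsection{Reading the phase from the magnetizations}

Let $(\psi,i\gamma/\omega)$ be the eigenvector for $i\omega$, normalized by $m(\psi)=1$. Then $\xi(\psi)=0$, and Eq.~\eqref{eq:lin} gives
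\begin{equation}
u(\psi)=\frac{\gamma}{\omega(\omega+i\nu)} .
\label{eq:lag}
\end{equation}
So $u$ lags behind $m$ by the angle $\arctan(\nu/\omega)$. This is the kinematic wave of Ref.~\cite{Source}. Because $u(\psi)$ is not real, $\re\psi$ and $\im\psi$ form a basis of $E^\perp$. Consequently
\begin{equation}
X(\varphi,A,\xi)=A\re(e^{i\varphi}\psi)+\sum_l\xi_le_l
\label{eq:X}
\end{equation}
is a diffeomorphism from $\T\times(0,\infty)\times\R^n$ onto an open subset of $\R^{n+2}$. The unforced bulk has the periodic solutions $x=X(\varphi_0+\omega t,\zeta)$, along which $m(x)=A\cos\varphi$.

In other words, the instantaneous bulk magnetizations determine both the phase and the amplitude of the rhythm. We use $X$ to identify functions of $x$ with functions of $(\varphi,A,\xi)$.

\subsubsection{Response to a weak force}

For $\epsilon=0$ the right-hand side of Eq.~\eqref{eq:bulk} is self-adjoint for the nondegenerate bilinear form $x\cdot x'-\tilde H\tilde H'/\gamma$. Eigenvectors with different eigenvalues are therefore orthogonal for this form, and the eigenvector for the simple eigenvalue $i\omega$ is not orthogonal to itself. Put $\chi=2/(\psi\cdot\psi+\gamma/\omega^2)\ne0$. The spectral coordinate of the oscillation is
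\[
z=Ae^{i\varphi}=\chi\,(\psi\cdot x-i\tilde H/\omega),
\]
and Eq.~\eqref{eq:bulk} gives
\begin{equation}
\dot z=i\omega z+\epsilon\chi\,\psi\cdot f,\qquad \dot\xi_l=\epsilon\,e_l\cdot f .
\label{eq:z}
\end{equation}
Let $\langle\,\cdot\,\rangle$ denote the average over $\varphi$. A force $f(\varphi,\zeta)$ causes a mean drift $\epsilon\mathcal R[f]$ of $\zeta$, where
\begin{equation}
\mathcal R[f]=\Big(\re\big[\chi\langle e^{-i\varphi}\psi\cdot f\rangle\big],\ \langle e_1\cdot f\rangle,\dots,\langle e_n\cdot f\rangle\Big).
\label{eq:resp}
\end{equation}
We call $\mathcal R[f]$ the \emph{response} to $f$.

\subsection{Hubs as directed synapses}

\subsubsection{Admissible forces}

A \emph{design} consists of the following data:
\begin{itemize}
\item a self-adjoint matrix $M$ on $\R^{n+2}$, with entries of either sign;
\item finitely many hubs $j$, each with a weight $\mu_j>0$ and an input $\ell_j(x)=v_j\cdot x+\theta_j$, where $v_j$ has positive entries and $\theta_j\in\R$;
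\item hub couplings $\kappa_{jj'}\ge0$, with $\mu_j\kappa_{jj'}=\mu_{j'}\kappa_{j'j}$ and all row sums less than $1$.
\end{itemize}
The hub magnetizations $y_j$ and the force on the bulk are given by
\begin{equation}
\dot y_j=-y_j+\tanh\big(\ell_j(x)+(\kappa y)_j\big),\qquad f=Mx+\sum_j\mu_jy_jv_j .
\label{eq:hubs}
\end{equation}
The same positive vector $v_j$ serves for reading and for pushing. This is how excitation and reciprocity restrict the forces.

Define the low-pass filter
\[
(Kg)(\varphi)=\int_0^\infty e^{-t}g(\varphi-\omega t)\,dt,\qquad\text{so that}\qquad
Ke^{ik\varphi}=\frac{e^{ik\varphi}}{1+ik\omega}.
\]
Along a periodic solution of the bulk, the hub equations contract in the maximum norm at rate at least $1-\|\kappa\|_\infty$. Their periodic solution $Y(\varphi,\zeta)$ is the fixed point of the uniform contraction $Y\mapsto K\tanh(\ell+\kappa Y)$. It is smooth in $(\zeta,\kappa)$ by the implicit function theorem, and also in $\varphi$ by the differential equation. The response of the design is $\mathcal R[MX+\sum_j\mu_jY_jv_j]$.

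\begin{proposition}\label{prop:dense}
On any compact box $\Omega'\subset(0,\infty)\times\R^n$, every smooth vector field is a $C^r$ limit of responses of designs.
\end{proposition}

Let $\mathcal C$ be the $C^r(\Omega')$ closure of the set of responses. Placing two designs side by side adds their responses, and multiplying $M$ and all $\mu_j$ by a positive number scales the response. Hence $\mathcal C$ is a closed convex cone. We show in two steps that it contains every smooth field.

\subsubsection{Unlinked hubs: gradients and an arbitrary envelope}

Let $U(\varphi,A,\xi)$ be smooth and real, with Fourier coefficients $U_k=\langle e^{-ik\varphi}U\rangle$. By Eq.~\eqref{eq:X},
\[
e_l\cdot\nabla U=\partial_{\xi_l}U,\qquad
\psi\cdot\nabla U=2\partial_zU=e^{-i\varphi}\big(\partial_A-iA^{-1}\partial_\varphi\big)U .
\]
Inserting these in Eq.~\eqref{eq:resp} and integrating by parts in $\varphi$, we obtain
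\begin{equation}
\mathcal R[K\nabla U]=\Big(\re\Big[\frac{\chi}{1+i\omega}\,\frac{\partial_A(A^2U_2)}{A^2}\Big],\ \nabla_\xi U_0\Big).
\label{eq:grad}
\end{equation}
The same formula without the factor $1/(1+i\omega)$ gives $\mathcal R[\nabla U]$.

In particular, a design without hubs has the response
\[
\big(\tfrac12\re[\chi\,\psi\cdot M\psi]\,A,\ S\xi\big),\qquad S_{ll'}=e_l\cdot Me_{l'} .
\]
The block of $M$ on $E$ gives any symmetric $S$. For the block on $E^\perp$ take $x\mapsto(v\cdot x)v$ with $v\in E^\perp$. Since $\re\psi$ and $\im\psi$ are independent, $\psi\cdot M\psi=(v\cdot\psi)^2$ takes every complex value. Therefore
\begin{equation}
(aA,\ S\xi)\in\mathcal C\qquad\text{for all real $a$ and all symmetric $S$.}
\label{eq:linear}
\end{equation}

We claim that $\mathcal R[K\nabla U]\in\mathcal C$ for every smooth $U$. After a cutoff, $U$ is a $C^{r+1}$ limit of polynomials in $x$ on the compact set $X(\T\times\Omega')$, so we may assume that it is a polynomial. By Lemma~\ref{lem:ridge}(a) of Appendix~\ref{app:ridge}, $\nabla U$ is then a sum of terms $g(v\cdot x)v$, with $g$ a polynomial and $v$ positive. Consider one such term, and choose $C$ so large that $g'+C>0$ on the relevant interval. Lemma~\ref{lem:ridge}(b) approximates $g(t)+Ct$ by sums $\sum_j\alpha_j\tanh(\lambda_jt+\theta_j)$ with $\alpha_j,\lambda_j>0$. Unlinked hubs with $v_j=\lambda_jv$ and $\mu_j=\alpha_j/\lambda_j$ then show that
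\[
\mathcal R\big[K\,g(v\cdot x)\,v\big]+C\,\mathcal R\big[K\,(v\cdot x)\,v\big]\in\mathcal C .
\]
By Eq.~\eqref{eq:grad} with $U=\frac12(v\cdot x)^2$, the second summand has the form \eqref{eq:linear}. So does its negative, which we may therefore add. This proves the claim.

Now let $a(A,\xi)$ and $V(A,\xi)$ be any smooth real functions, and take
\[
U=V+2\re\Big[e^{2i\varphi}\,\frac{1+i\omega}{\chi A^2}\int_1^At^2a(t,\xi)\,dt\Big].
\]
Equation~\eqref{eq:grad} gives the response $(a,\nabla_\xi V)$. Hence $\mathcal C$ contains the \emph{linear space}
\begin{equation}
\mathcal G=\{(a,\nabla_\xi V):\ a,V\ \text{smooth}\},
\label{eq:G}
\end{equation}
and elements of $\mathcal G$ can be added or subtracted without leaving $\mathcal C$. The envelope is now under full control, but $\xi$ still follows a gradient.

\subsubsection{Linked pairs of hubs: nonreciprocal forces}

Take two hubs with inputs $\ell$ and $\ell'$, mutual coupling $\kappa\in(0,1)$ and equal weights $1/\kappa$. Put $\Phi=\tanh\ell$ and $\Psi=\tanh\ell'$. The first hub has the periodic solution
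\[
Y=K\Phi+\kappa\,K\big[\operatorname{sech}^2(\ell)\,K\Psi\big]+O(\kappa^2),
\]
and the second has the symmetric one. Their force is therefore
\[
\kappa^{-1}K\nabla\big(\ln\cosh\ell+\ln\cosh\ell'\big)
+K\big[(K\Psi)\nabla\Phi+(K\Phi)\nabla\Psi\big]+O(\kappa),
\]
with the error measured in $C^r$. The response to the first term lies in $\mathcal G$ by Eq.~\eqref{eq:grad}, and so does the $A$ component of the response to the second. Subtract both and let $\kappa\to0$. Since $K$ preserves averages, we find
\begin{equation}
\big(0,B(\Phi,\Psi)\big)\in\mathcal C,\qquad
B(\Phi,\Psi)=\big\langle(K\Psi)\nabla_\xi\Phi+(K\Phi)\nabla_\xi\Psi\big\rangle .
\label{eq:B}
\end{equation}

The map $B$ is symmetric, bilinear and continuous from $C^{r+1}\times C^{r+1}$ to $C^r$. So Eq.~\eqref{eq:B} holds for all $\Phi,\Psi$ in the $C^{r+1}$ closure $\mathcal S$ of the positive combinations of the functions $\tanh\ell$.

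If $\Phi$ is any polynomial in $x$, then $\Phi+Cm\in\mathcal S$ for large $C$. To see this, use Lemma~\ref{lem:ridge}(a) to write $\Phi=\sum_kg_k(v_k\cdot x)$, so that
\[
\Phi+Cm=\sum_k\big[g_k(v_k\cdot x)+C_k\,v_k\cdot x\big]+\Big(C\one-\sum_kC_kv_k\Big)\cdot x .
\]
For large $C_k$, and then large $C$, Lemma~\ref{lem:ridge}(b) applies to every term on the right.

The added multiples of $m$ do no harm. Since $m=A\cos\varphi$ does not depend on $\xi$,
\[
B(m,\Psi)=\nabla_\xi\langle(Km)\Psi\rangle
\]
is a gradient for every $\Psi$, and can be removed using $\mathcal G$. Thus Eq.~\eqref{eq:B} holds for all polynomials, and by density for all smooth $\Phi$ and $\Psi$.

Finally, choose two signals a quarter of a cycle apart: $\Phi=\xi_l\cos\varphi$ and $\Psi=g(A,\xi)\sin\varphi$, with $g$ arbitrary. We have
\[
\langle\sin\varphi\,K\cos\varphi\rangle=-\langle\cos\varphi\,K\sin\varphi\rangle=\frac{\omega}{2(1+\omega^2)},
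\]
and therefore
\begin{equation}
\boxed{\ B(\Phi,\Psi)=\frac{\omega}{2(1+\omega^2)}\Big[\nabla_\xi(\xi_lg)-2g\,\nabla_\xi\xi_l\Big].\ }
\label{eq:directed}
\end{equation}
The first term is a gradient. The second drives the single coordinate $\xi_l$ by an arbitrary function of all coordinates, with no reaction on the others. Summing over $l$ and adding an $A$ component from $\mathcal G$ yields every smooth vector field. This proves Proposition~\ref{prop:dense}.\hfill$\square$

Physically, the two hubs of a pair are sensitive at different moments of the cycle. The earlier one passes its input to the later one before relaxing, whereas a signal in the opposite direction must wait longer and decays more.

\subsection{Assembling the network}

\subsubsection{Class sizes and links}

We now prove Theorem~\ref{thm:main}. We may assume $\eta$ so small that every field within $\eta$ of $F$ points strictly into $\Omega$. Choose a box $\Omega'$ containing $\Omega$ in its interior, and a design whose response is within $\eta/2$ of $F$ in $C^r(\Omega')$. The design stays fixed from here on, while $\epsilon\to0$ and
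\[
\delta=\epsilon^4 .
\]

The model has no local fields, so the thresholds $\theta_j$ must come from links. Let $\sigma_*>0$ solve $\sigma_*=\tanh2\sigma_*$, and put $\theta_j^\pm=\max(\pm\theta_j,0)/\sigma_*$. The network has the bulk classes $i$, one class for each hub $j$, and two anchor classes $\pm$. Their sizes are proportional to
\[
p_i,\qquad \epsilon\delta^2\mu_j,\qquad \delta^{3/2},
\]
respectively. The entries of $W$ are
\begin{equation}
\begin{gathered}
W_{ii'}=(W^0+\epsilon M)_{ii'},\qquad W_{jj'}=\kappa_{jj'},\qquad W_{++}=W_{--}=2,\\
W_{ji}=p_i(v_j)_i/\delta,\qquad W_{ij}=\epsilon\delta\mu_j(v_j)_i,\qquad
W_{j\pm}=\theta_j^\pm,\qquad W_{\pm j}=\epsilon\delta^{1/2}\mu_j\theta_j^\pm,
\end{gathered}
\label{eq:network}
\end{equation}
and all others vanish. The symmetry in Eq.~\eqref{eq:balance} holds entry by entry. All entries are nonnegative for small $\epsilon$, because those of $W^0$ are strictly positive.

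Write the magnetizations as $m_i=\delta x_i$, $m_j=y_j$ and $m_\pm=\sigma_\pm$, and put $H=\delta\tilde H$. Equation~\eqref{eq:mf} becomes
\begin{equation}
\left\{
\begin{aligned}
\dot x&=(W^0-1)x+\tilde H\one+\epsilon\Big(Mx+\sum_j\mu_jy_jv_j\Big)+O(\epsilon^2),\\
\dot{\tilde H}&=-\gamma\,m(x)+O(\epsilon^2),\\
\dot y_j&=-y_j+\tanh\big(v_j\cdot x+\theta_j^+\sigma_++\theta_j^-\sigma_-+(\kappa y)_j\big)+O(\epsilon^2),\\
\dot\sigma_\pm&=-\sigma_\pm+\tanh2\sigma_\pm+O(\epsilon^2).
\end{aligned}
\right.
\label{eq:scaled}
\end{equation}
Since $\delta^{1/2}=\epsilon^2$ and $\delta^{-1}\tanh(\delta t)$ is smooth in $(\delta,t)$, the right-hand side is jointly smooth in the state and in $\epsilon$, including at $\epsilon=0$. The errors are $O(\epsilon^2)$ with all derivatives on compact sets.

\subsubsection{The invariant manifold}

We use the following case of the persistence theorem for normally hyperbolic manifolds~\cite{Fenichel,HPS}. Consider a smooth family of vector fields with parameter $\epsilon$. Suppose that at $\epsilon=0$ a smooth manifold $\M_0$ is filled with periodic orbits of a common period, and that their Floquet multipliers transverse to $\M_0$ lie in the open unit disk. Fix a compact part of $\M_0$ and an integer $s$. Then, for small $\epsilon$, a neighborhood of that part in $\M_0$ continues to a locally invariant manifold $\M_\epsilon$, which is $C^s$ jointly in the point and in $\epsilon$. A neighborhood of $\M_\epsilon$ is fibered by stable leaves, and an orbit approaches the orbit of its base point at a uniform exponential rate as long as the latter stays in $\M_\epsilon$. This structure persists under further $C^{s+1}$-small perturbations, and the manifold varies continuously in $C^s$.

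For Eq.~\eqref{eq:scaled} at $\epsilon=0$, take the manifold
\[
\M_0:\qquad x=X(\varphi,\zeta),\qquad \tilde H=-\frac\gamma\omega A\sin\varphi,\qquad
y=Y(\varphi,\zeta),\qquad \sigma_\pm=\pm\sigma_* .
\]
On it $\theta_j^+\sigma_++\theta_j^-\sigma_-=\theta_j$, so it is filled with orbits of period $2\pi/\omega$. The linearization along them is block triangular, because the hubs act neither on the bulk nor on the anchors at $\epsilon=0$. The anchors contract at rate $1-2(1-\sigma_*^2)>0$, and the hubs at rate at least $1-\|\kappa\|_\infty$. The bulk contributes the exponent $-(1-\nu)$ and $n+2=\dim\M_0$ multipliers equal to $1$. The persistence theorem therefore applies over $\T\times\Omega'$, and we take $s=r+3$.

Use the spectral coordinates $z=Ae^{i\varphi}$ and $\xi$ on $\M_\epsilon$. This manifold is $O(\epsilon)$ close to $\M_0$, so the force on it differs by $O(\epsilon)$ from the force of the design. Equation~\eqref{eq:z} gives
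\[
\dot\varphi=\omega+O(\epsilon),\qquad \dot\zeta=\epsilon\,Q(\varphi,\zeta)+O(\epsilon^2)
\]
in $C^r$, where $Q$ is smooth and $\langle Q\rangle$ is the response of the design.

We finish by first-order averaging~\cite{Sanders}. Let $\Gamma$ be the periodic solution of $\omega\,\partial_\varphi\Gamma=Q-\langle Q\rangle$ with zero mean, and replace $\zeta$ by $\zeta-\epsilon\Gamma(\varphi,\zeta)$. In the new coordinate,
\[
\dot\zeta=\epsilon\langle Q\rangle(\zeta)+O(\epsilon^2).
\]
Let $\M$ be the part of $\M_\epsilon$ where the new coordinate lies in $\Omega$. For small $\epsilon$ we have obtained (ii).

The field $F+R$ points into $\Omega$. Hence $\M$ is forward invariant, and a collar around it in $\M_\epsilon$ flows into it in bounded time. The stable leaves over $\M$ and this collar give (i). On $\M$ the global magnetization is $\delta[A\cos\varphi+O(\epsilon)]$, and $\xi_l=e_l\cdot x+O(\epsilon)$, which gives (iii).

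With $\epsilon$ now fixed, the vector field depends smoothly on $(p,W,\gamma)$ and all the inequalities are strict. The conclusions therefore persist under small changes. Increasing the diagonal entries $W_{aa}$ slightly preserves Eq.~\eqref{eq:balance} and can make the degrees distinct. This completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

\subsection{Bursting, multistability and hyperchaos}

\begin{corollary}\label{cor:zoo}
Fix $\gamma>0$. Each of the following occurs in Eq.~\eqref{eq:mf} for a nonempty open set of networks.
\begin{enumerate}
\item[(a)] Given a smooth profile $a:\T\to(0,\infty)$ and $\eta>0$, there are $\epsilon,\delta\in(0,\eta)$ such that all orbits from an open set eventually satisfy
\[
|m(t)/\delta-a(\vartheta(t))\cos\varphi(t)|<\eta,\qquad
|\dot\varphi-\omega|<\eta,\qquad |\dot\vartheta/\epsilon-1|<\eta .
\]
\item[(b)] Given $k$, there are at least $k$ stable limit cycles.
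\item[(c)] Given $k$, there is a compact attracting set on which every orbit has a $k$-dimensional space of exponentially growing tangent vectors. Every invariant measure on it thus has at least $k$ positive Lyapunov exponents.
\end{enumerate}
\end{corollary}

A profile that alternates between a high and a very low plateau turns (a) into bursting.

\begin{proof}
(a) Take $n=2$ and $\xi=\varrho(\cos\vartheta,\sin\vartheta)$. Let $F$ advance $\vartheta$ at unit speed while $\varrho-1$ and $A-a(\vartheta)$ decay at unit rate. Apply Theorem~\ref{thm:main}, with a smaller tolerance, on a thin tube around the resulting cycle.

For the other parts use $\tau=\epsilon\varphi/\omega$ as time. Equation~\eqref{eq:main} becomes
\begin{equation}
d\zeta/d\tau=F(\zeta)+\tilde R(\tau,\zeta),
\label{eq:tau}
\end{equation}
where $\tilde R$ and $\partial_\zeta\tilde R$ are uniformly $O(\eta)$.

(b) Take $n=0$ and a function $F(A)$ with $k$ zeros of negative slope. For small $\eta$, the return map to $\varphi=0$ sends a small interval around each zero into itself and contracts it. Each fixed point gives a limit cycle, which is stable in the full phase space because $\M$ is normally attracting.

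(c) Embed in some $(0,\infty)\times\R^n$ the suspension flow of a hyperbolic automorphism of the $2k$-torus with $k$ expanding directions. Extend it to a field $F$ that contracts the fibers of a thin tubular neighborhood $\Omega$. By hyperbolicity there is a continuous field of cones on $\Omega$, each containing a $k$-plane, which some time-$T$ map sends strictly into itself while stretching its vectors by a factor greater than $2$~\cite{Katok}. This condition is $C^1$ open. For small $\eta$ it therefore holds for all the maps from time $jT$ to time $(j+1)T$ of Eq.~\eqref{eq:tau}, and vectors in the cones grow exponentially. Returning to the time $t$ changes a tangent vector only by a multiple of the flow direction, which is uniformly transverse to the sections $\varphi=\text{const}$. The growth is thus preserved. The attracting set is the intersection of the forward images of $\M$.
\end{proof}

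\subsection{Spin dynamics on sparse random graphs}

Given a network $(p,W)$, put $D=1/(\beta J)$. Divide $N$ nodes into classes of sizes $N_a$ with $N_a/N\to p_a$. Join each pair of nodes of classes $a$ and $b$, independently, with probability $DW_{ab}/(p_bN)$. This is symmetric by Eq.~\eqref{eq:balance}, and the mean degrees tend to the constants $Dw_a$. The graph is drawn once and then kept fixed. The \emph{macroscopic state} of the process \eqref{eq:spins} consists of the empirical class magnetizations and $H$.

\begin{theorem}\label{thm:spins}
Take $\beta c=\gamma$ and a network from Theorem~\ref{thm:main}, and let $T,\eta'>0$. There are a neighborhood $\mathcal U$ of $\M$ and constants $D_0,\alpha>0$ such that, for each fixed $D\ge D_0$, the graph has the following property with probability tending to $1$ as $N\to\infty$. From every initial condition with macroscopic state in $\mathcal U$, with probability at least $1-e^{-\alpha N}$, every segment of duration $T$ of the macroscopic trajectory that starts before time $e^{\alpha N}$ stays within $\eta'$ of an orbit segment on $\M$.
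\end{theorem}

The proof is in Appendix~\ref{app:spins}. Choosing $T\gg1/\epsilon$ and $\eta'\ll\delta$ makes the prescribed envelope dynamics visible in the spin system. For given $\beta$ and $c$, the condition $D\ge D_0$ asks for weak synapses and correspondingly large degrees, which do not grow with $N$.

\subsection{What wiring cannot do}

Feedback, heterogeneity and correlations are each needed in Theorem~\ref{thm:main}. For $c=0$, the free energy
\[
\sum_ap_a\Big[\int_0^{m_a}\operatorname{artanh}t\,dt-\tfrac12m_a\sum_bW_{ab}m_b-Hm_a\Big]
\]
decreases strictly along nonconstant orbits, as in Refs.~\cite{CohenGrossberg,Hopfield}. With a single class the flow is planar. Without correlations it is governed by the three equations \eqref{eq:unc}, to which all class magnetizations are slaved.

The fast oscillation is needed as well, because one constraint survives every choice of wiring.

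\begin{proposition}\label{prop:one}
For every network and every $\gamma>0$, the Jacobian of Eq.~\eqref{eq:mf} at a fixed point has at most one pair of nonreal eigenvalues, counted with multiplicity.
\end{proposition}

\begin{proof}
Put $S_a=1-m_a^2>0$. The Jacobian sends $(x,\tilde H)$ to $\big(-x+S(Wx+\tilde H\one),\,-\gamma\sum_ap_ax_a\big)$. By Eq.~\eqref{eq:balance} it is self-adjoint for the Hermitian form $\sum_ap_a|x_a|^2/S_a-|\tilde H|^2/\gamma$. For such a matrix, the generalized eigenspaces of $\lambda$ and $\lambda'$ are orthogonal unless $\lambda'=\bar\lambda$~\cite{Gohberg}. The form thus vanishes on the sum of the generalized eigenspaces with $\im\lambda>0$. It is positive definite on the hyperplane $\tilde H=0$, so this sum has dimension at most one.
\end{proof}

A vector field with a hyperbolic zero that has two nonreal pairs keeps such a zero under $C^1$-small perturbations. By Proposition~\ref{prop:one} it cannot be approximated directly by the flow on an invariant manifold of any network, even after rescaling time. It does appear as an envelope dynamics, by Theorem~\ref{thm:main}.

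\subsection{Chaos between the phase-separated states}

Uncorrelated networks are not universal, but they are not confined to fixed points and cycles either.

\begin{theorem}\label{thm:chaos}
There are a distribution with three degree values and a number $\gamma\in(1.08,1.09)$ for which Eq.~\eqref{eq:unc} has a heteroclinic cycle between two phase-separated saddle-foci. Every neighborhood of the cycle contains a suspended horseshoe. The flow consequently has positive topological entropy for a nonempty open set of parameters $(p,w,\gamma)$.
\end{theorem}

By openness, horseshoes occur with $J=1$ and integer degrees for all small $\beta$, with $c=\gamma/\beta$. We do not claim that they attract. The proof passes through a piecewise linear limit, a strategy familiar from Refs.~\cite{Arneodo,Chua}.

\subsubsection{Rare hubs as a relay}

For a parameter $\rho\in[0.24,0.25]$ put
\[
\nu=0.9,\qquad \gamma=\rho+0.84,\qquad \bar w=0.9+0.3\rho/\gamma .
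\]
The polynomial \eqref{eq:poly} becomes $(\lambda+0.3)(\lambda^2-0.2\lambda+\rho)$. Take the two-point distribution with lower value $1/2$, mean $\bar w$ and second moment $(1+\nu)\bar w$. Add hubs of degree $\Lambda/\delta$ with weight $\delta^2\bar w/\Lambda$, and normalize. The hubs then hold a fraction $\delta/(1+\delta)$ of the edge ends. After dividing $(m,u,H)$ by $\delta$, Eq.~\eqref{eq:unc} converges as $\delta\to0$, smoothly on compact sets, to
\begin{equation}
\dot m=-m+\bar wu+H,\qquad \dot u=\nu u+H+\tanh(\Lambda u),\qquad \dot H=-\gamma m .
\label{eq:relay}
\end{equation}

First replace $\tanh(\Lambda u)$ by $\operatorname{sgn}u$. The resulting system is affine on each side of $u=0$, with linear part \eqref{eq:lin}. It has the phase-separated fixed points
\[
Z_\pm=\pm(0,\,u_*,\,-\bar wu_*),\qquad u_*=\frac1{\bar w-\nu}=\frac{\gamma}{0.3\rho}\in(14,15].
\]
Their eigenvalues are $-0.3$ and $0.1\pm i\omega_1$, where $\omega_1=\sqrt{\rho-0.01}\in(0.47,0.5)$.

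\subsubsection{An explicit connection}

An eigenvector of Eq.~\eqref{eq:lin} with $u=0$ would have $H=0$ and then $m=0$. The stable eigenvector therefore has a nonzero $u$ component, and one branch of the stable line of $Z_+$ is an orbit with $u(t)=u_*(1-e^{-0.3t})$ for $t\ge0$.

At $t=0$ this orbit meets the plane $u=0$ with $H=0.3u_*-1>3$. So $\dot u>2$ there for every value of the nonlinearity in $[-1,1]$, and the orbit continues backward into $u<0$. Across the plane $\dot u$ jumps by $2$, and $\ddot u=\nu\dot u-\gamma m$ jumps by $1.8$. Hence
\[
\dot u(0^-)=0.3u_*-2,\qquad \ddot u(0^-)=-0.09u_*-1.8 .
\]

In the region $u<0$, the quantity $\Delta=\ddot u-0.2\dot u+\rho(u+u_*)$ is a nonzero multiple of the stable coordinate relative to $Z_-$. It vanishes exactly on the unstable plane of $Z_-$. At $t=0^-$ it equals
\begin{equation}
\boxed{\ \Delta(\rho)=(\rho-0.15)\,u_*-1.4=\frac{\rho^2+0.27\rho-0.126}{0.3\rho}\ ,}
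\end{equation}
which has a simple zero $\rho_0\in(0.24,0.25)$.

We must check that at $\rho_0$ the backward orbit never returns to $u=0$. Along the affine flow, $u+u_*=Ce^{0.1t}\cos(\omega_1t-\phi)$, with
\[
C^2=u_*^2+(0.2u_*-2)^2/\omega_1^2<(1.1u_*)^2 .
\]
The critical points of this function are $\pi/\omega_1>6$ apart. The last one before $t=0$ is a minimum, because $\dot u(0^-)>0$. All earlier maxima thus occur at $t<-6$, where $u+u_*<1.1e^{-0.6}u_*<u_*$. Hence $u<0$ for all $t<0$, and the orbit connects $Z_-$ to $Z_+$.

\subsubsection{Return to the network equations}

Let $\Lambda\to\infty$, and choose $\delta=\delta(\Lambda)$ so small that the rescaled Eq.~\eqref{eq:unc} is within $1/\Lambda$ of Eq.~\eqref{eq:relay} in $C^2$ on a large ball. The vector field then converges in $C^2$ to the affine fields on compact subsets of that ball away from $u=0$. The fixed points and their eigenvalues converge, and so do, in $C^1$, compact pieces of their invariant manifolds within these half-spaces. All of this is uniform for $\rho$ in a small closed interval $I$ around $\rho_0$.

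Near the crossing point the field is uniformly bounded and $\dot u>1$. Passing through a slab $|u|\le d$ therefore displaces an orbit by $O(d)$, uniformly in $\Lambda$. Letting $\Lambda\to\infty$ and then $d\to0$ shows that the stable branch of $Z_+$, continued backward to a fixed section $u=-d_0$ just beyond the crossing, converges to that of the relay system.

On this section, the signed distance from the branch to the nearby piece of the unstable manifold of $Z_-$ is continuous in $\rho$. In the limit it has the sign of $\Delta(\rho)$, for a suitable orientation. For large $\Lambda$ it thus has opposite signs at the two ends of $I$, and vanishes at some $\rho\in I$. This gives a connection from $Z_-$ to $Z_+$ in Eq.~\eqref{eq:unc}. Spin-flip symmetry provides the return connection.

We now apply Shilnikov's theorem in its heteroclinic form~\cite{Shilnikov,Tresser}. It concerns a heteroclinic cycle of a smooth three-dimensional flow through two saddle-foci, each with eigenvalues $-\lambda_s$ and $\lambda_u\pm i\omega_1$, where $\lambda_s>\lambda_u>0$. It states that every neighborhood of the cycle contains a suspended horseshoe. Here $\lambda_s$ is close to $0.3$ and $\lambda_u$ to $0.1$. Horseshoes are hyperbolic and persist under small perturbations, which proves Theorem~\ref{thm:chaos}.\hfill$\square$

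\section{Conclusion}

We have asked how far wiring alone can shape the collective dynamics of identical binary neurons with reciprocal excitatory synapses and one homeostatic field. Within heterogeneous mean-field theory the answer has two parts. Near a fixed point the dynamics is rigid, since no network has more than one oscillatory mode. Near a collective oscillation it is unconstrained, in the sense that degree correlations can make the envelope and the module contrasts approximate any smooth system on a trapping domain. The bursting and chaos sought in Ref.~\cite{Source} therefore need neither richer neurons nor directed or inhibitory synapses.

Both phenomena found in that work take part in the proofs. The kinematic wave lets hubs read the phase of the rhythm, which turns reciprocal links into directed interactions through Eq.~\eqref{eq:directed}. Phase separation between modules stores variables that the feedback does not erase. On uncorrelated graphs, the two phase-separated states organize the chaotic orbits.

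These are existence results. The networks are built for their targets, lie near a degenerate Hopf point, and contain very rare classes of very high degree. The oscillation is small, the attraction is local, and we give no useful bounds on the degrees or on the system size. For the spin system we prove tracking of the mean-field orbits, and make no claim about its Lyapunov exponents.

Three questions seem natural. The first is how many degree classes a given attractor requires. The second is whether the horseshoes of Theorem~\ref{thm:chaos} are accompanied by strange attractors, and whether they occur for log-normal or scale-free degrees. The third is whether a slow local plasticity rule can find the wiring that produces a desired envelope.

\appendix

\section{Ridge functions with positive weights}
\label{app:ridge}

The following is a variant of standard facts~\cite{Pinkus} that keeps track of signs.

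\begin{lemma}\label{lem:ridge}
(a) Every polynomial on $\R^{n+2}$ is a finite sum of terms $g(v\cdot x)$, where $g$ is a polynomial in one variable and $v$ has positive entries.

(b) Let $g$ be smooth, with $g'>0$ on a compact interval $I$. For every $s$, the function $g$ is a $C^s(I)$ limit of finite sums $\sum_j\alpha_j\tanh(\lambda_jt+\theta_j)$ with $\alpha_j,\lambda_j>0$.
\end{lemma}

\begin{proof}
(a) Suppose that a linear functional $L$ on the homogeneous polynomials of degree $d$ annihilates $(v\cdot x)^d$ for all positive $v$. Then $L[(v\cdot x)^d]$ is a polynomial in $v$ that vanishes on an open set. Its coefficients are nonzero multiples of the values of $L$ on the monomials, so $L=0$. These powers therefore span the homogeneous polynomials of degree $d$.

(b) Modify $g$ outside $I$ so that $g'$ is smooth, nonnegative and compactly supported. Convolving $g$ with the approximate identity $\frac\lambda2\operatorname{sech}^2(\lambda t)$ and integrating by parts gives
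\[
\frac{g(+\infty)+g(-\infty)}2+\frac12\int g'(t')\tanh\big(\lambda(t-t')\big)\,dt' .
\]
This tends to $g$ in $C^s(I)$ as $\lambda\to\infty$. For fixed $\lambda$, the integral is a $C^s(I)$ limit of Riemann sums, whose coefficients are nonnegative. A constant of either sign is a limit of $\alpha\tanh(t+\theta)$ as $\theta\to\pm\infty$.
\end{proof}

\section{From the spin system to the mean-field equations}
\label{app:spins}

We prove Theorem~\ref{thm:spins} by the martingale method of Ref.~\cite{Kurtz}, combined with a bound on the graph that holds for all spin configurations at once. Constants $C_i$ depend only on the network, $D\ge1$, and $N$ is large.

\emph{The graph.} For fixed $s,s'\in\{\pm1\}^N$, the quantity $s'^{\,\top}(G-\mathbb EG)s$ is a sum of independent centered terms bounded by $2$, with total variance at most $C_1DN$. By Bernstein's inequality it exceeds $C_2\sqrt D\,N$ with probability at most $e^{-2N}$, if $C_2$ is large enough. A union bound over the $4^N$ pairs shows that, with probability tending to $1$,
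\begin{equation}
\max_s\ \sum_i\big|\big((G-\mathbb EG)s\big)_i\big|\le C_2\sqrt D\,N .
\label{eq:cut}
\end{equation}
Fix such a graph. For a node $i$ of class $a$ we have $D^{-1}(\mathbb EG\,s)_i=\sum_bW_{ab}m_b+o(1)$, uniformly in $s$.

\emph{The noise.} The rates \eqref{eq:spins} give
\[
m_a(t)=m_a(0)+\int_0^t\Big[-m_a+\frac1{N_a}\sum_{i\in a}\tanh\big(D^{-1}(Gs)_i+H\big)\Big]dt'+\mathfrak m_a(t),
\]
where $\mathfrak m_a$ is a martingale. Since $\tanh$ is $1$-Lipschitz, Eq.~\eqref{eq:cut} shows that the drift differs from that of Eq.~\eqref{eq:mf} by at most $C_3/\sqrt D$, for every configuration and every $H$. The equation for $H$ has an error $o(1)$.

The martingale has jumps of size $2/N_a$, and its predictable quadratic variation grows at rate at most $4/N_a$. By Bernstein's inequality for martingales, the probability that it moves by a fixed amount within a window of fixed length is exponentially small in $N$, from any starting state.

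Let $\mathbf z(t)$ be the macroscopic state and $\phi^t$ the flow of Eq.~\eqref{eq:mf}, whose vector field is globally Lipschitz. A union bound over windows and Gronwall's inequality now give the following. For all $T_1,\eta_1>0$ there are $D_0$ and $\alpha>0$ such that, for $D\ge D_0$, with probability at least $1-e^{-\alpha N}$,
\begin{equation}
|\mathbf z(t+\tau)-\phi^\tau(\mathbf z(t))|\le\eta_1
\qquad\text{for all } t\le e^{\alpha N},\ 0\le\tau\le T_1 .
\label{eq:window}
\end{equation}

\emph{Long times.} Let $\mathcal N_d$ be the $d$-neighborhood of $\M$. Choose $d_1$ so that every orbit starting in $\mathcal N_{2d_1}$ stays for time $T$ within $\eta'/2$ of an orbit on $\M$. The manifold $\M$ is compact and forward invariant, and it attracts a neighborhood uniformly. We can therefore choose $d_2$ so that forward orbits from $\mathcal N_{d_2}$ stay in $\mathcal N_{d_1}$, and then $T_1\ge T$ so that $\phi^{T_1}(\mathcal N_{d_2})\subset\mathcal N_{d_2/2}$.

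Take $\mathcal U=\mathcal N_{d_2}$ and $\eta_1<\min(d_1,d_2/2,\eta'/2)$. On the event \eqref{eq:window}, induction gives $\mathbf z(jT_1)\in\mathcal N_{d_2}$ whenever $jT_1\le e^{\alpha N}$. Hence $\mathbf z(t)\in\mathcal N_{2d_1}$ for all $t\le e^{\alpha N}$. Applying Eq.~\eqref{eq:window} once more, from time $t$, proves the theorem.\hfill$\square$

\end{document}
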